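# Pointwise Reductions from Ranking to Classification: The Optimal Regret Exponent for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier on pairs of examples with regret $r$ yields a ranking with AUC regret $O(r)$. For predictors that see one example at a time, the known worst-case guarantees are of order $\sqrt r$. We study black-box reductions that train such predictors in $k$ successive rounds, and prove that the optimal exponent of $r$ is $1-2^{-k}$. A guarantee of $O(r)+\delta$ needs $\log_2\log_2(1/\delta)-O(1)$ rounds. For each $\epsilon>0$, it is achievable in $(1+\epsilon)\log_2\log_2(1/\delta)+O(1)$ rounds, with a regret factor depending only on $\epsilon$. The lower bound allows arbitrary normalized losses and exact recalibration between rounds, provided that features are accessed only through the trained predictors. The upper bounds use only binary classification and do not depend on the class ratio. They extend to dependent test sets when both regrets are measured conditionally on the unlabeled set.

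## 1 Introduction

**Problems.** Bipartite ranking asks for an ordering that separates examples labeled 0 from examples labeled 1. Its loss, one minus the AUC, is the fraction of mixed pairs put in the wrong order. A reduction solves this problem by training classifiers, and a regret transform bounds the excess ranking loss in terms of their excess loss $r$. The manuscript [Anon], later published as [BBB+08], gives the transform $2r$ using a classifier on pairs. Randomization improves this to $r$ [AM08].

**A Question about Pairs.** The manuscript motivates pairs by asserting, without proof, that predictions on single examples cannot give a robust reduction. It points to test sets with very few positive examples. Later work obtained transforms of order $\sqrt r$ from single examples [KDH11, Aga14]. How close can single-example predictions come to the linear transform that pairs provide?

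**Obstacles.** Three observations frame the question.

1. A pointwise classifier can be asked whether the class probability of an example exceeds a threshold. If the thresholds are spread evenly, an error of size $e$ affects an $e$ fraction of them, each at cost about $e$. This is the source of the square root.
2. Later classifiers can use thresholds chosen by earlier ones, but all the classifiers share one unit of importance. Binary search with equal weights reaches accuracy $\delta$ in $\log_2(1/\delta)$ rounds and loses the same factor in regret.
3. A reduction can pool labels across examples, for instance by putting a threshold at the observed positive rate of a group. A lower bound has to defeat such statistics too.

**Our Approach.** We count rounds of training. The reductions we consider access features only through the predictors they train, and their losses are normalized so that rescaling cannot inflate $r$. Within this model we prove the following.

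1. Every $k$-round reduction can be forced to have AUC regret $\Omega(\rho^{1-2^{-k}})$ by predictors with expected regret $O(\rho)$, for any $\rho\le4^{-2^k}$. The constants are absolute. The hard distribution has $k+2$ points and balanced classes.
2. Given an upper bound $\rho$ on $r$, a $k$-round reduction achieves $O(k2^k\rho^{1-2^{-k}})$. Two rounds therefore give exponent $3/4$, and three give $7/8$.
3. A transform $O(r)+\delta$ requires $\log_2\log_2(1/\delta)-O(1)$ rounds. It is attained with $(1+\epsilon)\log_2\log_2(1/\delta)+O(1)$ rounds and a factor depending on $\epsilon$.

The lower bounds hold for independent examples. The upper bounds also cover arbitrarily dependent test sets, with regrets measured conditionally on the unlabeled set.

The assertion in [Anon] is thus correct in a strict sense: in this model, no fixed number of rounds gives a purely linear transform. The cause is the difficulty of separating nearby class probabilities, and class imbalance plays no part. The gap also closes doubly exponentially fast in the number of rounds.

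**Organization.** Section 2 defines the model and Section 3 proves the lower bound. Section 4 derives the upper bounds from a search game, which Section 5 solves. Section 6 discusses earlier work.

## 2 Formal Setup

We write $t_+=\max\{t,0\}$ and assume measurability throughout. A score should be larger on label 1, and a tie counts as half an error.

**Ranking problems.** An *independent problem* is a distribution on $X\times\{0,1\}$ with $p=\Pr[y=1]\in(0,1)$. Put $\eta(x)=\Pr[y=1\mid x]$. The AUC loss is the probability of misordering an independently drawn positive and negative example. An *item* is $\xi=x$, and $\xi'$ denotes an independent copy.

A *set problem*, as in [Anon], is any distribution on finite labeled sets containing both labels. The AUC loss is the expected fraction of mixed pairs that are misordered. Let $Q$ be the unlabeled set and $p$ the random fraction of its labels that equal 1. An item is $\xi=(Q,i)$ with $i$ a uniform index, and $\xi'=(Q,i')$ uses an independent uniform index. For an independent problem we regard $Q$ as constant.

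In both cases define the *signed label* and its conditional mean by
$$Z=\frac yp-\frac{1-y}{1-p},\qquad u(\xi)=\mathbf E[Z\mid\xi].$$
Whatever the class ratio,
$$|Z|\ge1,\qquad \mathbf E\big[\,|Z|\;\big|\;Q\big]=2.\tag{1}$$

**Regret.** Every regret is measured against the best function of the item. For independent problems this is the usual Bayes regret. For set problems the comparator knows $Q$, as it does in the proof in [Anon]. A predictor may look at $x_i$ alone, but its regret then includes the cost of ignoring the rest of $Q$.

For a score $s$, let $M=I(s(\xi)<s(\xi'))+\frac12I(s(\xi)=s(\xi'))$. Using primes for quantities attached to $\xi'$, we have
$$r_{\rm AUC}(s)=\mathbf E[(u-u')_+M].\tag{2}$$
For independent problems this is a formula of [CLV08]. To check it in both cases, note that $Z-Z'=(y-y')/(p(1-p))$, so the AUC loss is $\mathbf E[(Z-Z')_+M]$. Exchanging the two items turns $M$ into $1-M$. Up to terms that do not depend on $s$, the loss therefore equals $\frac12\mathbf E[(Z-Z')M]=\frac12\mathbf E[(u-u')M]$, and so does the right side of (2). That side is nonnegative and vanishes for $s=u$.

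**Pointwise reductions.** The *history* of an item is the list of predictions made on it so far. A *$k$-round pointwise reduction* repeats two steps for $j=1,\dots,k$.

1. For each history $h$, it specifies a set of possible predictions $\pi$ and a loss $\ell_{j,h}(\pi,Z)\ge0$.
2. A learner returns a prediction for each item, which is appended to the item's history.

The reduction then outputs a score that is a function of the history. Its choices may depend on a random seed and on the exact joint distribution of the current history and $Z$. It has no other access to the features.

Let $r_j$ be the learner's regret in round $j$, and let $r=\sum_jr_j$. To fix the scale, we require the Bayes risk of each round to be at most 1 in every run. For independent problems $Z$ is determined by $y$. We then write $\ell(\pi,y)$ and assume that an optimal prediction exists for every class probability in $(0,1)$.

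**Binary reductions.** An importance weighted binary example can be described by a *signed weight* $G$: its label is $I(G>0)$ and its importance is $|G|$. If $G$ has conditional mean $g$, then predicting 0 has regret $g_+$ and predicting 1 has regret $(-g)_+$.

A pointwise reduction is *binary* if each round creates finitely many such examples per item, and the expected importance summed over all rounds is at most 1. This implies the normalization above. It also implies that $r$ is at most the ordinary 0/1 regret on the pooled examples, sampled in proportion to importance [ZLA03].

## 3 Hiding a Close Pair: Lower Bound

The learner in the following proof hides two nearby class probabilities inside a shrinking sequence of random intervals. In each round it reports the correct average for the points that remain hidden. One extra point per round balances these averages, so that label statistics reveal nothing about the next interval.

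**Theorem 1.** *Let $k\ge1$ and $0<\rho\le4^{-2^k}$. For every $k$-round pointwise reduction there are an independent problem on $k+2$ points with $p=1/2$, and a learner, such that*
$$\mathbf E\,r\le256\rho\qquad\text{and, in every run,}\qquad r_{\rm AUC}\ge\tfrac1{16}\rho^{1-2^{-k}}.$$
*The expectation is over the seed of the reduction.*

**Proof:** We draw the problem at random and fix it at the end.

*The problem.* Take points $x_1,\dots,x_k,x_+,x_-$. Give each of $x_\pm$ mass $1/4$, give $x_1$ mass $\mu_1=2^{-k}$, and give $x_j$ mass $\mu_j=2^{-(k-j+2)}$ for $2\le j\le k$. These masses sum to 1. For $0\le j\le k$, let
$$C_j=\{x_{j+1},\dots,x_k,x_+,x_-\},$$
and let $M_j\in[1/2,1]$ be its mass.

Put $\alpha_j=4^{-(k-j+1)}\rho^{1-2^{-j}}$ for $0\le j\le k$. Then
$$\frac{\alpha_j}{\alpha_{j-1}}=4\rho^{2^{-j}}\le1,\qquad\frac{\alpha_j^2}{\alpha_{j-1}}=4^{-(k-j)}\rho.\tag{3}$$
Draw $\Delta_1,\dots,\Delta_k$ independently, with $\Delta_j$ uniform on $[-\alpha_{j-1},\alpha_{j-1}]$. Set $q_0=1/2$ and $q_j=q_{j-1}+\Delta_j$, and define
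$$\eta(x_j)=q_{j-1}-\frac{M_j}{\mu_j}\Delta_j,\qquad\eta(x_\pm)=q_k\pm\alpha_k.$$
Every $q_j$ and every value of $\eta$ is within $(k+2^k)\alpha_0\le3/16$ of $1/2$, and so lies in $[1/4,3/4]$.

We have $\mu_j\eta(x_j)+M_jq_j=M_{j-1}q_{j-1}$. By downward induction, the average of $\eta$ on $C_j$ is exactly $q_j$. In particular $p=1/2$.

Let $V_j=\sum_{x\in C_j}\Pr[x]\,(\eta(x)-q_j)^2$. Then $V_k=\alpha_k^2/2$ and
$$V_{j-1}=V_j+\frac{M_jM_{j-1}}{\mu_j}\Delta_j^2\le V_j+\frac{\alpha_{j-1}^2}{\mu_j}.$$
Since the $\alpha_j$ are nonincreasing, for $j\ge1$ we get
$$V_j\le\alpha_j^2\Big(\frac12+\sum_{i=j+1}^k2^{k-i+2}\Big)\le2^{k-j+2}\alpha_j^2.\tag{4}$$

*The learner.* For each loss, fix an optimal prediction $\pi_q$ for each class probability $q$. In round $j$, the learner predicts $\pi_{q_j}$ on all of $C_j$. On $x_i$ with $i\le j$ it predicts $\pi_{\eta(x_i)}$, for the loss assigned to that point, and has no regret there.

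By induction, two facts hold after round $j$:

- All points of $C_j$ have the same history.
- The histories, and the joint distribution of history and label, are determined by the seed and $\Delta_1,\dots,\Delta_j$.

The second fact holds because $C_j$ contributes to that distribution only through its mass and its average $q_j$.

In particular, $x_+$ and $x_-$ receive the same final score. Here $u=4\eta-2$, so (2) gives
$$r_{\rm AUC}\ge\frac1{16}\cdot8\alpha_k\cdot\frac12=\frac1{16}\rho^{1-2^{-k}}.$$

*The learner's regret.* Fix $j$, the seed, and all $\Delta_i$ with $i\ne j$. This fixes the loss $\ell$ assigned to $C_{j-1}$ in round $j$. It also fixes the offsets $\eta(x)-q_j$ for $x\in C_j$, which depend only on $\Delta_{j+1},\dots,\Delta_k$. The value $q_j$ remains uniform on an interval of length $2\alpha_{j-1}$.

The round has Bayes risk at most 1 and $M_{j-1}\ge1/2$. Hence $\ell$ has optimal expected loss at most 2 at some class probability in $[1/4,3/4]$. Applying Lemma 3.1 below to each point of $C_j$, and then (3) and (4), we find that the conditional expectation of $r_j$ is at most
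$$\frac{32V_j}{\alpha_{j-1}}\le128\cdot2^{-(k-j)}\rho.$$
Summing over $j$ gives $\mathbf E\,r\le256\rho$, averaged over the seed and the problem. Some fixed choice of $\Delta_1,\dots,\Delta_k$ satisfies the same bound. ∎

It remains to supply the lemma, which needs no smoothness or convexity of the loss.

**Lemma 3.1.** *Suppose that $\ell\ge0$ has optimal expected loss at most 2 at some class probability in $[1/4,3/4]$. Let $J$ be an interval of length $2\alpha$ and $e$ a number such that $J$ and $J+e$ lie in $[1/4,3/4]$. If $q$ is uniform on $J$, the expected regret of $\pi_q$ at class probability $q+e$ is at most $32e^2/\alpha$.*

**Proof:** By hypothesis, some prediction has loss at most 8 on both labels. For $q\in[1/4,3/4]$, the prediction $\pi_q$ therefore has expected loss at most 8 at $q$, and so has loss at most 32 on both labels. Thus
$$g(q)=\ell(\pi_q,1)-\ell(\pi_q,0)\in[-32,32].$$

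The regret of $\pi_q$ at $q'$ and the regret of $\pi_{q'}$ at $q$ add up to $(q'-q)(g(q)-g(q'))$. Both are nonnegative. So $g$ is nonincreasing, and the regret in question is at most $e\,(g(q)-g(q+e))$.

Extend $g$ by constants outside $[1/4,3/4]$. The integral of $g(q)-g(q+e)$ over $J$ is a difference of two integrals of $g$ over intervals of length $|e|$. It is therefore at most $64|e|$ in absolute value. Multiplying by $|e|/(2\alpha)$ proves the lemma. ∎

**Corollary 3.2.** *Suppose that a $k$-round pointwise reduction guarantees $\mathbf E\,r_{\rm AUC}\le A\,\mathbf E\,r+\delta$ for all independent problems and all learners, where $A,\delta>0$. Then*
$$(32\delta)^{-1/(2^k-1)}\le\max\{4,\;2^{13}A\}.$$
*Hence $k\ge\log_2\log_2(1/\delta)-O_A(1)$ as $\delta\to0$, and no finite $k$ and $A$ allow $\delta=0$.*

**Proof:** Call the left side $\Lambda$ and suppose $\Lambda>4$. Apply Theorem 1 with $\rho=\Lambda^{-2^k}=32\delta/\Lambda$. Since $\rho^{1-2^{-k}}=32\delta$, we obtain $2\delta\le256A\rho+\delta$. This says that $\Lambda\le2^{13}A$. ∎

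## 4 Ordering by Adaptive Search: Regret Transform

Our reductions run a separate search for each item. The search is easiest to describe as a game.

A searcher wants to locate a number in $[0,1]$. In each round it names finitely many thresholds $t\in[0,1]$, each with a mass $\lambda\ge0$. Each threshold is answered "above" or "below", possibly falsely. The total mass over all rounds must be at most 1 for every sequence of answers. The *price* of the answers, if the number is $a$, is
$$\phi(a)=\sum_{\text{answered above}}\lambda\,(t-a)_+\;+\sum_{\text{answered below}}\lambda\,(a-t)_+.$$
A strategy is *$(A,\delta)$-accurate* if its output $\hat a\in[0,1]$ satisfies
$$|\hat a-a|\le A\phi(a)+\delta$$
for every sequence of answers and every $a\in[0,1]$.

The mean $u$ can be arbitrarily large when the classes are unbalanced. We therefore search for $u/(1+|u|)$, using one copy of the strategy for each sign.

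> **Algorithm 1** SEARCH-TRAIN (a $k$-round search strategy)
>
> Keep two copies of the strategy for each item, indexed by $\sigma\in\{+1,-1\}$. In round $j$:
>
> 1. For each query $(t,\lambda)$ of copy $\sigma$, create a binary example whose features are the item and $(j,\sigma,t)$, with signed weight $\frac\lambda6\big((1-t)\sigma Z-t\big)$.
> 2. If $j=1$, also create one *sign example* for the item, with signed weight $Z/6$.
> 3. Train a classifier on these examples. Pass its predictions to the two copies, reading 1 as "above".

> **Algorithm 2** SEARCH-SCORE (an unlabeled item)
>
> 1. Run both copies with the trained classifiers, obtaining $\hat a_{+1}$ and $\hat a_{-1}$.
> 2. Let $\hat\sigma=+1$ if the prediction on the sign example is 1, and $\hat\sigma=-1$ otherwise.
> 3. Return the score $s=\hat\sigma\,\hat a_{\hat\sigma}$.

The next two theorems hold for all learners and for all independent and set problems, with regret as defined in Section 2.

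**Theorem 2.** *For every $k\ge1$ and $\delta\in(0,1)$, there is a $k$-round binary pointwise reduction with*
$$r_{\rm AUC}\le k2^{k+12}\,\delta^{-1/(2^k-1)}\,r+9\delta.$$
*In particular, for $\rho\in(0,1)$ the choice $\delta=\rho^{1-2^{-k}}$ gives $r_{\rm AUC}=O(k2^k\rho^{1-2^{-k}})$ whenever $r\le\rho$.*

**Theorem 3.** *There is an absolute constant $C$ such that, for every integer $b\ge1$ and every $\delta\in(0,1/2]$, some binary pointwise reduction with at most $(1+C/b)\log_2\log_2(1/\delta)+C$ rounds satisfies*
$$r_{\rm AUC}\le81\cdot4^b\,r+18\delta.$$

**Proof of both theorems:** Apply the following lemma to the strategies of Lemmas 5.1 and 5.2, respectively. ∎

**Lemma 4.1.** *Given an $(A,\delta)$-accurate $k$-round strategy with $A\ge2$, Algorithms 1 and 2 form a $k$-round binary pointwise reduction with $r_{\rm AUC}\le18Ar+9\delta$.*

**Proof:** By (1), $|(1-t)\sigma Z-t|\le|Z|$. The two searches and the sign example thus give an item total importance at most $|Z|/2$, which has expectation 1. So the reduction is binary.

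*Classification regret pays for the search.* Fix an item, and put $v_\sigma=(\sigma u)_+$ and $a_\sigma=v_\sigma/(1+v_\sigma)$. Apart from the factor $\lambda/6$, a query of copy $\sigma$ has mean signed weight $(1-t)\sigma u-t$. If $\sigma u\ge0$, this equals $(1+v_\sigma)(a_\sigma-t)$. If $\sigma u<0$, it is at most $-t$, and $v_\sigma=a_\sigma=0$.

In both cases, the regret on the queries of copy $\sigma$ is at least $\frac16(1+v_\sigma)\phi_\sigma(a_\sigma)$, where $\phi_\sigma$ is the price function of that copy. Including the sign example,
$$6r\ge\mathbf E\Big[\sum_\sigma(1+v_\sigma)\phi_\sigma(a_\sigma)+|u|\,I(\hat\sigma u<0)\Big].\tag{5}$$

*The search controls the score.* Put $m=1+|u|$, $a=u/m$ and $e=|s-a|$. If $\hat\sigma u\ge0$, then
$$me=(1+v_{\hat\sigma})\,|\hat a_{\hat\sigma}-a_{\hat\sigma}|.$$
Otherwise $v_{\hat\sigma}=a_{\hat\sigma}=0$, and
$$me=|u|+(1+|u|)\hat a_{\hat\sigma}\le2|u|+|\hat a_{\hat\sigma}-a_{\hat\sigma}|.$$
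By (1), $\mathbf E[m\mid Q]\le3$. Accuracy of the strategy and (5) now give
$$\mathbf E[me]\le6Ar+3\delta.\tag{6}$$

*The score controls the ranking.* If $u>u'$, then $u-u'\le mm'(a-a')$. Indeed, equality holds when $uu'\ge0$, and otherwise the right side is $um'+|u'|m\ge u+|u'|$. If also $s\le s'$, then $a-a'\le e+e'$. By (2), symmetry, and the independence of the two items given $Q$,
$$r_{\rm AUC}\le\mathbf E[mm'(e+e')I(u>u')]\le\mathbf E[mm'e]\le3\,\mathbf E[me].$$
Substituting (6) completes the proof. ∎

## 5 Searching with Priced Lies

### A fixed number of rounds

Each round concentrates its thresholds near the current estimate. That estimate may be wrong by an unknown amount, so the masses are given a heavy tail.

> **Algorithm 3** ZOOM ($k$, $\delta$)
>
> 1. Set $\beta=\delta^{2^k/(2^k-1)}$, $w_j=\beta^{1-2^{-j}}$, $\theta=2^{-k}$ and $z_0=0$.
> 2. In round $j=1,\dots,k$, query every multiple $t$ of $\delta/4$ in $[0,1]$, with mass
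> $$\frac{\delta/4}{k2^{k+2}\,w_{j-1}}\,\max\Big\{1,\frac{|t-z_{j-1}|}{w_{j-1}}\Big\}^{-1-\theta}.$$
> Let $z_j\in[0,1]$ minimize $\phi_j$, the price function of all answers so far.
> 3. Return $z_k$.

The widths decrease from $w_0=1$ to $w_k=\delta$ and satisfy $w_j^2=\beta w_{j-1}$.

**Lemma 5.1.** *For $k\ge1$ and $\delta\in(0,1)$, ZOOM is $\big(k2^{k+7}\delta^{-1/(2^k-1)},\,\delta\big)$-accurate.*

**Proof:** We first check the mass. The function $f(t)=w^{-1}\max\{1,|t-z|/w\}^{-1-\theta}$ is unimodal, with integral $2+2^{k+1}$ and maximum $1/w$. For $w\ge\delta$, its Riemann sum with spacing $\delta/4$ is thus at most $2+2^{k+1}+1/4\le2^{k+2}$. So each round uses mass at most $1/k$.

Let $K=k2^{k+6}$, $\gamma_1=2$ and $\gamma_j=2\gamma_{j-1}/(\gamma_{j-1}+1+\theta)$. Note that $\gamma_j\le2$. We prove by induction that, for $a,a'\in[0,1]$,
$$|a-a'|\ge w_j\quad\Longrightarrow\quad\phi_j(a)+\phi_j(a')\ge\frac\beta K\Big(\frac{|a-a'|}{w_j}\Big)^{\gamma_j}.\tag{7}$$

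Write $e=|a-a'|$, $V=e/w_j\ge1$, and
$$U=\max\Big\{1,\frac{|a-z_{j-1}|}{w_{j-1}},\frac{|a'-z_{j-1}|}{w_{j-1}}\Big\}.$$
Since $e\ge\delta$, the middle half of the interval between $a$ and $a'$ contains at least $e/\delta$ thresholds. Whichever way such a threshold is answered, it adds at least $e/4$ times its mass to one of the two prices. Round $j$ therefore contributes at least
$$\frac e\delta\cdot\frac e4\cdot\frac{(\delta/4)\,U^{-1-\theta}}{k2^{k+2}w_{j-1}}=\frac\beta K\,V^2U^{-1-\theta}.\tag{8}$$
If $U=1$, this proves (7). That case includes the base case $j=1$.

If $U>1$, we may assume $|a-z_{j-1}|=Uw_{j-1}$. Because $z_{j-1}$ minimizes $\phi_{j-1}$, the induction hypothesis gives
$$\phi_{j-1}(a)+\phi_{j-1}(a')\ge\phi_{j-1}(a)+\phi_{j-1}(z_{j-1})\ge\frac\beta K\,U^{\gamma_{j-1}}.\tag{9}$$
Take the geometric mean of the bounds (8) and (9), with weights proportional to $\gamma_{j-1}$ and $1+\theta$. The powers of $U$ cancel and leave $(\beta/K)V^{\gamma_j}$. This proves (7).

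Next we show that $\gamma_k\ge1$. The numbers $\varepsilon_j=1-1/\gamma_j$ satisfy $\varepsilon_1=1/2$ and
$$\varepsilon_j=\frac{(1+\theta)\varepsilon_{j-1}-\theta}2.$$
By induction, $\varepsilon_j\ge2^{-j}-\theta\ge0$ for $j\le k$.

Finally, suppose $|a-z_k|\ge\delta$. Then (7) gives
$$2\phi_k(a)\ge\phi_k(a)+\phi_k(z_k)\ge\frac\beta{K\delta}\,|a-z_k|.$$
Since $\delta/\beta=\delta^{-1/(2^k-1)}$, the lemma follows. ∎

**Remark.** The tuning of $\delta$ in Theorem 2 can be avoided at a logarithmic cost. Run ZOOM in parallel for $\delta=2^{-i}$, $i=1,\dots,I$, with the masses of copy $i$ divided by $i(i+1)$. Return a minimizer of the total price. By (7), Lemma 5.1 then holds for every $i$ at once, with its factor multiplied by $i(i+1)$. Applying Lemma 4.1 with the best $i$ gives
$$r_{\rm AUC}=O_k\big(r^{1-2^{-k}}\log^2(2/r)+2^{-I}\big).$$

### A constant factor

After about $\log_2\log_2(1/\delta)$ rounds, the factor in Lemma 5.1 is polylogarithmic in $1/\delta$. We remove it by estimating the error of ZOOM to a small relative precision. This second search has only polylogarithmically many possible outcomes.

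**Lemma 5.2.** *Let $\delta\in(0,1/2]$ and $L=\lceil\log_2(1/\delta)\rceil$. For every integer $b\ge1$, there is an $(18\cdot4^{b-1},\,2\delta)$-accurate strategy with at most $(1+O(1/b))\log_2(L+1)+2$ rounds.*

**Proof:** Put $k_0=\lceil\log_2(L+1)\rceil$ and $A_0=k_02^{k_0+8}$. Run ZOOM for $k_0$ rounds, and call its output $z$ and its price function $\phi'$. Since $\delta^{-1/(2^{k_0}-1)}\le2$, Lemma 5.1 gives
$$|z-a|\le A_0\phi'(a)+\delta.$$

Cut $[0,1]$ at the points $z\pm d_i$, where $d_0=0$ and $d_{i+1}=d_i+\delta+d_i/A_0$. Every resulting cell $J$ has length
$$|J|\le\delta+\operatorname{dist}(z,J)/A_0.$$
We have $d_i=A_0\delta\big((1+1/A_0)^i-1\big)$, which is at least 1 when $i=A_0L$. So there are at most $2A_0L$ cells.

Apply Lemma 5.3 below to these cells, with $T=\lceil24\log_2(2A_0L)\rceil=O(\log(L+1))$. Let $J$ be the cell it returns and $\phi''$ its price function. Output any $\hat a\in J$. Then
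$$\begin{aligned}|\hat a-a|&\le\operatorname{dist}(a,J)+\delta+\frac{|z-a|+\operatorname{dist}(a,J)}{A_0}\\&\le\phi'(a)+17\phi''(a)+2\delta.\end{aligned}$$
Multiply the masses of the two stages by $1/18$ and $17/18$. The result is an $(18,2\delta)$-accurate strategy with $k_0+T$ rounds.

To save rounds, group the steps of the second stage into blocks of at most $b$. A step has four possible outcomes, so the decision tree of a block of $b'\le b$ steps contains at most $b'4^{b-1}$ steps. Ask all of their queries in one round, and then follow the path that the answers select. Dividing every mass by $4^{b-1}$ restores the mass constraint, and unused answers can only increase the price. The strategy is now $(18\cdot4^{b-1},2\delta)$-accurate and uses $k_0+\lceil T/b\rceil$ rounds. ∎

The last lemma adapts the weighting method for searching with lies [RMK+80, LW94] to our prices.

**Lemma 5.3.** *Let $0=t_0<\dots<t_N=1$, and let $T\ge24\log_2N$ be a positive integer. There is a $T$-step strategy, with two queries per step and total mass 1, that returns a cell $J=[t_{i-1},t_i]$ satisfying $\operatorname{dist}(a,J)\le16\phi(a)$ for all answers and all $a\in[0,1]$.*

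**Proof:** A step *contradicts* cell $i$ if it contains an answer "above" at a threshold $t\ge t_i$, or an answer "below" at a threshold $t\le t_{i-1}$. Let $n_i$ count the steps so far that contradict cell $i$. Give that cell weight $W_i=2^{-n_i}$, and let $W=\sum_iW_i$.

In each step, choose a cell with weight at most $W/2$ strictly to its left and at most $W/2$ strictly to its right. Query both of its endpoints, each with mass $1/(2T)$. Either the answers contradict all other cells, or they contradict the chosen cell and every cell on one side of it.

Consider the potential $\Phi=\sum_{i<j}W_iW_j$. In the first case, every term is at least halved. In the second, the uncontradicted cells have total weight $W'\le W/2$. Pairs among them contribute at most $W'^2/2$, while pairs with exactly one such cell contribute $W'(W-W')\ge W'^2$. So at most a third of $\Phi$ is unchanged, and the rest is at least halved. In both cases $\Phi$ is multiplied by at most $2/3$.

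After $T$ steps, any two distinct cells therefore satisfy
$$2^{-(n_i+n_j)}\le N^2(2/3)^T\le2^{-T/2},$$
because $\log_2(3/2)>7/12$. Thus $n_i+n_j\ge T/2$.

Return the cell with the largest index $i$ such that either $i=1$, or at least $T/8$ answers "above" occurred at thresholds $t\ge t_{i-1}$. If $a<t_{i-1}$, these answers give $\phi(a)\ge(t_{i-1}-a)/16$.

If $a>t_i$, then $i<N$. By maximality, fewer than $T/8$ answers "above" occurred at thresholds $t\ge t_i$. One of the cells $i$ and $i+1$ was contradicted at least $T/4$ times. So at least $T/8$ answers "below" occurred at thresholds $t\le t_i$, and $\phi(a)\ge(a-t_i)/16$. ∎

### Probability estimation

The same exponents govern the estimation of $\eta$ in absolute error for independent problems. Run one copy of the search, giving the query $(t,\lambda)$ signed weight $\lambda(y-t)$. The total importance is at most 1 and $r=\mathbf E\,\phi(\eta(x))$. An $(A,\delta)$-accurate strategy therefore gives $\mathbf E|\hat\eta-\eta|\le Ar+\delta$. In particular, $O(\log\log(1/\delta))$ rounds give
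$$\mathbf E|\hat\eta-\eta|\le18r+2\delta.$$
Conversely, the points $x_\pm$ in Theorem 1 receive the same estimate. This forces $\mathbf E|\hat\eta-\eta|\ge\alpha_k/2=\frac18\rho^{1-2^{-k}}$ after $k$ rounds.

## 6 Comparison with Previous Work

The pairwise reductions of [Anon, BBB+08] and of Ailon and Mohri [AM08] need one round of training and have no additive term. Ailon and Mohri also show that the factor 2 cannot be improved by a deterministic ordering rule. Our results concern what is lost when pairs are unavailable, and they do not improve these constants.

The closest upper bounds are the one-round pointwise ones. Langford and Zadrozny's Probing reduction [LZ05] bounds the squared error of probability estimates by the regret of threshold classifiers. Our threshold problems come from their construction. For independent problems, Kotłowski, Dembczyński and Hüllermeier [KDH11] prove $r_{\rm AUC}\le2\sqrt r$ for the balanced logistic loss, and our signed label uses the same balancing. Agarwal [Aga14] proves square-root bounds for all strongly proper losses, with sharper bounds under low-noise conditions. The last step of Lemma 4.1 is a weighted version of the plug-in argument used there, which she credits to Clémençon and Robbiano. Theorem 2 passes the exponent $1/2$ in two rounds with no noise condition.

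The closest lower bounds also concern a single loss. Frongillo and Waggoner [FW21] prove a square-root barrier for smooth, locally strongly convex surrogates of discrete targets. Bao and Takatsu [BT24] prove one for probability estimation with a broad class of strictly proper losses. The case $k=1$ of Theorem 1 reflects the same phenomenon. For $k\ge2$ the losses can adapt to earlier predictions and to label statistics, and the square-root barrier no longer holds.

Training classifiers on the output of earlier ones is a standard device, used in the filter tree [BLR09] and, for ranking, in TreeRank [CV09]. The recursion $w_j^2=\beta w_{j-1}$, and the doubly logarithmic round count it produces, are familiar from batched bandits [PRCS16, GHRZ19]. There the uncertainty comes from sampling. Here an adversary chooses the errors and may use a different scale on every item, which is the reason for the heavy tails in ZOOM and for the second stage.

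## 7 Discussion

For pointwise reductions, we have determined the regret exponent for every fixed number of rounds, and the leading term in the number of rounds needed for a constant factor. In this sense, access to pairs is worth about $\log_2\log_2(1/\delta)$ rounds of training.

Two quantitative gaps remain. Theorem 2 and Corollary 3.2 differ by a factor $O(k2^k)$, and the constants in Theorem 3 are much larger than those of pairwise reductions. ZOOM also makes $O(1/\delta)$ classifier calls per item in each round, a number we have not tried to reduce. Finally, Theorem 1 is a statement about black-box reductions and Bayes regret. It does not restrict methods that exploit known structure in the features.
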